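# Robust two-stage problems under consistent selection constraints: planar hardness and the boundary of tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust two-stage model of Büsing and Schmitz, each of finitely many demand scenarios receives its own solution, and all solutions must agree on a given set of fixed elements. The other elements are free. Their main theorem asserts that, already for two scenarios, feasibility is strongly $\mathcal{NP}$-hard for representative multi-selection, shortest paths, and perfect $b$-matchings.

We prove that two scenarios suffice for hardness of the path and matching problems even on planar graphs of maximum degree three. For matchings, the graph is also bipartite, and the scenarios are zero-one demands that differ at only two vertices. For paths, the bound is tight in the size of a feedback arc set under the Exponential Time Hypothesis. We then classify capacitated perfect $b$-matching, with zero capacities allowed, for every class of graphs from which the free components may be drawn. For totally unimodular equation systems, feasibility is polynomial if all circuits of free columns have size at most three, and $\mathcal{NP}$-complete for size four. Finally, we correct the selection clause: feasibility is decidable in linear time. If the number of scenarios is part of the input, the best polynomial-time approximation ratio for selection is $\mathrm e/(\mathrm e-1)$ unless $\mathcal P=\mathcal{NP}$.

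*Keywords:* two-stage robustness, demand uncertainty, planar graphs, total unimodularity, complexity classification

## 1. Introduction

In two-stage robust optimization, some decisions are taken before the data are known and the others afterwards. Büsing and Schmitz [4] apply this principle to combinatorial problems with uncertain demand. Fixed elements are decided once, free elements are decided separately in each scenario, and the most expensive scenario determines the cost. Since the scenarios have different feasible sets, a robust solution need not exist.

The main theorem of [4], Theorem 3.1 there, states that finding one is strongly $\mathcal{NP}$-hard for three classical problems, even with two scenarios. The reductions do not produce planar graphs. The reduction for paths rests on the directed two disjoint paths problem, which is polynomial in the plane. The reduction for matchings uses scenarios that differ on a constant fraction of the vertices. This leaves open whether planarity or nearly identical scenarios help, and which structure of the free elements causes the hardness.

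Our contribution has three parts.

First, we strengthen the path and matching clauses. With two scenarios, both problems remain hard on planar graphs of maximum degree three. For matchings, two uncertain vertices suffice, which is the least possible number for zero-one demands. For paths with two scenarios and a feedback arc set of size $\varphi$, we decide feasibility in time $|G|^{O(\varphi+1)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(\varphi)$, even on planar digraphs.

Second, we locate the hardness in the linear dependencies among the free elements. This gives a sharp threshold for totally unimodular equation systems. It also gives a complete classification of capacitated perfect $b$-matching by the components of the free subgraph, where fixed edges and nonnegative capacities are unrestricted.

Third, we show that the selection clause cannot hold unless $\mathcal P=\mathcal{NP}$. We replace it by matching bounds on approximability for an unbounded number of scenarios.

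Section 2 discusses earlier work. Section 3 contains the model, the main theorem, and the results for general systems. Sections 4–6 treat selection, paths, and matchings, and Section 7 concludes.

## 2. Related work

Adjustable robustness goes back to Ben-Tal et al. [1]. Büsing, Koster, and Schmitz [2, 3] study flows that must agree on fixed arcs, and prove strong $\mathcal{NP}$-hardness on acyclic digraphs. Goerigk et al. [11] study two-stage selection with uncertain costs. Segschneider and Koster [17] consider a different robust $b$-matching model.

The closest work is [4], and we know of no stronger results for its three problems. It proves weak $\mathcal{NP}$-hardness of optimal selection, hardness of path feasibility with one fixed arc, and hardness of matching feasibility on bipartite graphs with zero-one demands. Its polynomial cases include totally unimodular systems with constantly many fixed elements, paths in acyclic digraphs, and matchings with zero-one demands on cactus graphs.

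We use several known ideas.

- Our planar reduction repeats a test until monotone changes of state are exhausted, as in Lokshtanov et al. [14].
- Our path algorithm adapts the pebble game of Fortune et al. [9].
- The matrix operation in Theorem 3.2 is the $\Delta$–Y exchange for regular matroids [19].
- The gadget in Theorem 6.2 exploits a failure of the delta-matroid exchange property. Feder [8] identified such failures as a source of hardness.
- Rounding at a random threshold with factor $\mathrm e/(\mathrm e-1)$ is used by Skutella [18] for time-cost tradeoffs. Our matching lower bound starts from a theorem of Guruswami and Lee [12].

## 3. Problem formulation

We keep the notation of [4] and write $[k]=\{1,\dots,k\}$. The elements $U=U^{\rm fix}\cup U^{\rm free}$ index the columns of an integer matrix $\boldsymbol A$. Given costs $c$, capacities $u\in\mathbb Z_{\ge0}^U$, and integer demands $b^1,\dots,b^k$, the Rob2S≡ problem is

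$$
\begin{aligned}
\min\ \ &\max_{\lambda\in[k]}c^Tx^\lambda\\
\text{s.t.}\ \ &\boldsymbol Ax^\lambda=b^\lambda,\quad 0\le x^\lambda\le u,\quad x^\lambda\in\mathbb Z^U &&\lambda\in[k],\\
&x^\lambda_j=x^1_j&&j\in U^{\rm fix},\ \lambda\in[k].
\end{aligned}\tag{1}
$$

The last line contains the *consistent selection constraints*. The case $k=1$ is the *nominal problem*. Selection and perfect $b$-matching have the form (1). For paths, the same consistency is imposed on simple paths. *Feasibility* is the question whether any robust solution exists. All feasibility problems in this paper are clearly in $\mathcal{NP}$.

Our main theorem is as follows. Its parts are proved in Sections 4, 5, and 6, respectively.

**Theorem 3.1.**

1. *For representative multi-selection, feasibility is decidable in linear time, and the optimum can be approximated within $\mathrm e/(\mathrm e-1)$ in polynomial time. If $k$ is part of the input, every smaller constant ratio is $\mathcal{NP}$-hard to achieve.*
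2. *For shortest paths, feasibility is strongly $\mathcal{NP}$-complete on planar digraphs of maximum total degree three, even for two scenarios with the same end vertex.*
3. *For perfect $b$-matchings, feasibility is strongly $\mathcal{NP}$-complete on planar bipartite graphs of maximum degree three with unit capacities, even for two zero-one scenarios that differ at exactly two vertices.*

The demands of a perfect $b$-matching have an even sum. Two distinct zero-one scenarios that are individually feasible therefore differ in at least two vertices. Planarity is also the exact boundary among minor-closed classes.

**Corollary 3.1.** *Fix $k\ge2$ and a minor-closed class $\mathcal G$ of underlying graphs. Feasibility for paths, and for matchings with zero-one demands, is $\mathcal{NP}$-complete if $\mathcal G$ contains all planar graphs. Otherwise, it is decidable in polynomial time.*

*Proof.* Hardness follows from Theorem 3.1 by repeating a scenario. If $\mathcal G$ excludes a planar graph, it has bounded treewidth [15]. For fixed $k$, both questions are expressible in monadic second-order logic with edge sets, so Courcelle's theorem [6] applies. ∎

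In particular, degree three cannot be lowered to two unless $\mathcal P=\mathcal{NP}$.

We next give two tractable cases of (1). Neither restricts the number of scenarios or of fixed elements.

**Lemma 3.1.** *If the free columns of $\boldsymbol A$ are linearly independent, then (1) reduces in polynomial time to one nominal instance with the same matrix.*

*Proof.* For each $\lambda$, at most one vector $\delta^\lambda$ supported on $U^{\rm free}$ satisfies $\boldsymbol A\delta^\lambda=b^\lambda-b^1$. If it does not exist or is not integral, the instance is infeasible. Otherwise, every solution has the form $x^\lambda=x+\delta^\lambda$. The constraints become

$$\boldsymbol Ax=b^1,\qquad \max_\lambda(-\delta_j^\lambda)\le x_j\le\min_\lambda(u_j-\delta^\lambda_j)\quad (j\in U).$$

The objective is $c^Tx$ plus the constant $\max_\lambda c^T\delta^\lambda$. Translating the lower bounds to zero gives a nominal instance. ∎

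A *free circuit* is an inclusion-minimal linearly dependent set of free columns.

**Theorem 3.2.** *Let $\boldsymbol A$ be totally unimodular. If every free circuit has at most three elements, feasibility of (1) is decidable in polynomial time. It is strongly $\mathcal{NP}$-complete for $k=2$ and $u\equiv1$ if the free circuits are pairwise disjoint and have four elements each.*

*Proof.* The hardness is proved at the end of Section 6. For the algorithm, delete all zero free columns. Merge free columns that are equal up to sign into one variable, whose range is an integer interval. All remaining free circuits have three elements, and we call them *triangles*.

The column matroid of a totally unimodular matrix is binary, so the symmetric difference of two circuits is a disjoint union of circuits [19]. Two distinct intersecting triangles would have a symmetric difference of size two or four, which is impossible. Hence the triangles are disjoint. Circuit coefficients of a totally unimodular matrix can be chosen as $\pm1$. After changing the signs of variables, the columns of each triangle thus satisfy $a_1+a_2+a_3=0$. Since circuits generate the kernel, a kernel vector supported on free columns is constant on each triangle and zero elsewhere.

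Compute integer vectors $\delta^\lambda$, supported on free columns, with $\boldsymbol A\delta^\lambda=b^\lambda-b^1$. If one of them does not exist, reject. Put $y^\lambda=x^\lambda-\delta^\lambda$. All scenarios now have the equation $\boldsymbol Ay^\lambda=b^1$, with their own integer bounds $l^\lambda\le y^\lambda\le u^\lambda$.

Consistency means that the vectors $y^\lambda$ agree outside the triangles and differ by an integer constant on each triangle. Outside the triangles, we intersect the bounds. On a triangle, an integer vector $(y_1,y_2,y_3)$ can be shifted into the bounds of scenario $\lambda$ exactly if the three intervals $[l^\lambda_i-y_i,\,u_i^\lambda-y_i]$ meet. This holds for all scenarios exactly if

$$y_i-y_j\le\min_\lambda\,(u_i^\lambda-l_j^\lambda)\qquad(i\ne j).$$

These are integer bounds on $p=y_1-y_3$, $q=y_2-y_3$, and $p-q$. The triangle contributes $pa_1+qa_2$ to the equation. We may therefore delete column $a_3$ and add a row, with two-sided bounds, whose only nonzero entries are $1$ and $-1$ in the columns $a_1$ and $a_2$.

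This operation preserves total unimodularity. Consider a square submatrix that contains the new row. If it contains at most one of the two columns, expand along that row. If it contains both, first add one to the other, which produces the column $(-a_3,0)$, and then expand. In each case the determinant is zero or, up to sign, a minor of the previous matrix.

The relations of the other triangles are unaffected, so we can treat all triangles in turn. The final system is totally unimodular with integer bounds, and linear programming decides it. ∎

## 4. Robust representative multi-selection under consistent selection constraints

### 4.1. Notations and problem definition

A set $E=E^{\rm fix}\cup E^{\rm free}$ with nonnegative costs is partitioned into parts $P_1,\dots,P_r$. Scenario $\lambda$ demands $d_i^\lambda$ elements from $P_i$.

**Definition 4.1 (RobRS≡ problem).** *Find sets $F^1,\dots,F^k\subseteq E$ that satisfy $|F^\lambda\cap P_i|=d_i^\lambda$ for all $i$ and $\lambda$, contain the same fixed elements, and minimize $\max_\lambda c(F^\lambda)$.*

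### 4.2. Complexity

The next theorem corrects the selection clause of [4, Theorem 3.1]. It does not affect the weak $\mathcal{NP}$-hardness of optimization proved in [4, Theorem 4.1].

**Theorem 4.1.** *Feasibility of the RobRS≡ problem is decidable in linear time. For feasible instances, a solution of cost at most $\frac{\mathrm e}{\mathrm e-1}\mathrm{OPT}$ can be computed in deterministic polynomial time.*

*Proof.* A choice of $t_i$ fixed elements from $P_i$ can be completed in all scenarios exactly if

$$\max\{0,\ \max_\lambda d_i^\lambda-|P_i\cap E^{\rm free}|\}\le t_i\le\min\{|P_i\cap E^{\rm fix}|,\ \min_\lambda d_i^\lambda\}.\tag{2}$$

The parts do not interact, which proves the first claim.

Let $\Phi_i(t)$ and $\Psi_i(t)$ be the cost of the $t$ cheapest fixed and free elements of $P_i$, respectively, interpolated linearly between integers. Both functions are nonnegative and nondecreasing. Solve the linear relaxation of (1), and let $t_i$ be the total value of the fixed elements of $P_i$. Then $t_i$ satisfies (2), and

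$$K_1=\sum_i\Phi_i(t_i),\qquad K_2=\max_\lambda\sum_i\Psi_i(d_i^\lambda-t_i)$$

satisfy $K_1+K_2\le\mathrm{OPT}$.

Let $\alpha=1-1/\mathrm e$, and draw $\theta$ uniformly from $[0,\alpha]$. Round $t_i$ up if its fractional part $\xi_i$ exceeds $\theta$, and down otherwise. This preserves (2). The probability of rounding up is at most $\xi_i/\alpha$, so the expected cost of the fixed elements is at most $K_1/\alpha$.

Rounding up does not increase $\Psi_i(d_i^\lambda-t_i)$. If we round down, then $\xi_i\le\theta$, and interpolation gives

$$\Psi_i(d_i^\lambda-t_i)\ge(1-\theta)\,\Psi_i(d_i^\lambda-\lfloor t_i\rfloor).$$

The free elements thus cost at most $K_2/(1-\theta)$ in all scenarios simultaneously. Since $\frac1\alpha\int_0^\alpha\frac{d\theta}{1-\theta}=\frac1\alpha$, the expected robust cost is at most $(K_1+K_2)/\alpha$. Every possible outcome occurs for some $\theta\in\{0,\xi_1,\dots,\xi_r\}$, and we return the best of these. ∎

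The lower bound uses the following result, stated in a form that allows vertex weights.

**Lemma 4.1 (Guruswami and Lee [12]).** *Fix integers $Q,h\ge2$ and $\varepsilon>0$. Given a $Qh$-uniform hypergraph with nonnegative rational vertex weights $w$ of total weight one, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: the vertices have an $h$-coloring in which every hyperedge contains each color at least $Q-1$ times.*
- *No: every vertex set of weight at least $\varepsilon$ contains a hyperedge.*

**Theorem 4.2.** *If $k$ is part of the input, approximating the RobRS≡ problem within any constant below $\mathrm e/(\mathrm e-1)$ is $\mathcal{NP}$-hard. This holds even if each part has one fixed and two free elements and all demands are one or two.*

*Proof.* Fix a large integer $a$. Apply Lemma 4.1 with $h=\lceil\mathrm ea\rceil$, $Q=ah$, and $\varepsilon=1/a$. Put

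$$\mu_\ell=\frac h\ell-\frac h{\ell+1}\quad(a\le\ell<h),\qquad\mu_h=1.$$

For each $\ell\in\{a,\dots,h\}$ and each vertex $v$, create a part $P_{\ell,v}$. It has a fixed element of cost $\mu_\ell w(v)$ and two free elements of costs $0$ and $1/(Q\ell)$. The costs can be scaled to integers. For each $\ell$ and each hyperedge $X$, create a scenario with demand two on the parts $P_{\ell,v}$, $v\in X$, and demand one on all other parts.

Let $S_\ell$ be the set of vertices $v$ whose fixed element in $P_{\ell,v}$ is selected. Every choice of these sets is feasible, and its best completion costs

$$\sum_{\ell=a}^h\mu_\ell\,w(S_\ell)+\max_{\ell,X}\frac{|X\setminus S_\ell|}{Q\ell}.\tag{3}$$

In the Yes-case, let $S_\ell$ consist of the $h-\ell$ lightest color classes. Then $w(S_\ell)\le1-\ell/h$ and $|X\setminus S_\ell|\le Q\ell+h$. Since $\mu_\ell\ell/h=1/(\ell+1)$ for $\ell<h$, the value (3) is at most

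$$\frac ha-\sum_{\ell=a+1}^h\frac1\ell+\frac1a,$$

which tends to $\mathrm e-1$ as $a\to\infty$.

In the No-case, suppose first that $w(S_\ell)>1-\varepsilon$ for all $\ell$. Then (3) is at least $(1-\varepsilon)\sum_\ell\mu_\ell=(1-\varepsilon)h/a$. Otherwise, take the smallest $\ell$ with $w(S_\ell)\le1-\varepsilon$. Some hyperedge avoids $S_\ell$, so (3) is at least

$$(1-\varepsilon)\Big(\frac ha-\frac h\ell\Big)+\frac h\ell\ \ge\ (1-\varepsilon)\frac ha.$$

This bound tends to $\mathrm e$, which proves the theorem. ∎

## 5. Robust shortest paths under consistent selection constraints

### 5.1. Notations and problem definition

Let $G=(V,A^{\rm fix}\cup A^{\rm free})$ be a digraph with nonnegative arc costs, and let $|G|$ count its vertices and arcs. Scenario $\lambda$ is a vertex pair $(s^\lambda,t^\lambda)$. As in [4], paths may not repeat vertices.

**Definition 5.1 (RobSP≡ problem).** *Find $(s^\lambda,t^\lambda)$-paths $p^\lambda$, $\lambda\in[k]$, that contain the same fixed arcs and minimize $\max_\lambda c(p^\lambda)$.*

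### 5.2. Complexity

Both planar hardness results rest on one auxiliary problem.

**Definition 5.2 (consistent pair).** *Let $N$ be a digraph with fixed and free arcs and with terminals $a_0,\dots,a_n,z_0,\dots,z_n$. A consistent pair consists of*

- *a set $L^1$ of $n$ vertex-disjoint paths from $\{a_1,\dots,a_n\}$ to $\{z_1,\dots,z_n\}$, and*
- *a set $L^2$ of $n+1$ vertex-disjoint paths from $\{a_0,\dots,a_n\}$ to $\{z_0,\dots,z_n\}$,*

*such that $L^1$ and $L^2$ use the same fixed arcs.*

In the following construction, the paths of $L^1$ select $n$ of $m$ horizontal lanes. The additional unit of flow in $L^2$ sweeps across the lanes and checks that the selection is an independent set.

**Lemma 5.1.** *Let $J$ be a simple graph on $[m]$ with at least one edge, and let $2\le n\le m$. In time polynomial in $m$, one can construct an acyclic digraph $N$ as in Definition 5.2 with the following properties.*

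1. *All total degrees are at most three, and all in-degrees and out-degrees are at most two. Each $a_i$ is a source of degree one, and each $z_i$ is a sink of degree one. For $i\ge1$, the arcs at $a_i$ and $z_i$ are fixed.*
2. *$N$ has a crossing-free drawing in a rectangle, with $a_0,\dots,a_n$ on the left side and $z_0,\dots,z_n$ on the right side, both from top to bottom.*
3. *$N$ has a consistent pair if and only if $J$ has an independent set of size $n$.*

*Proof.* **Cells.** A cell has a lane entry $\ell$, a lane exit $\ell'$, a track entry $\tau$, a track exit $\tau'$, and two inner vertices $o,o'$. A *narrow* cell has the arcs

$$(\ell,o),\quad(\tau,o),\quad(o,o'),\quad(o',\ell'),\quad(o',\tau').$$

A *wide* cell has, in addition, the arcs $(\ell,\tau')$ and $(\tau,\ell')$. All these arcs are free. In either type, one path can join any entry to any exit. Two disjoint paths can traverse a wide cell, but not a narrow one.

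A wide cell is the hexagon $\ell\,o\,\tau\,\ell'\,o'\,\tau'$ with the chord $oo'$. Every cell can therefore be drawn with $\ell$ on the left, $\ell'$ on the right, and $\tau,\tau'$ at the top and bottom, in either order.

**The array.** Arrange cells in $m$ rows, called *lanes* and numbered from the top. Within a lane, a fixed *lane arc* joins each lane exit to the next lane entry on its right. For $i\in[n]$, further fixed lane arcs join $a_i$ to the beginning of lane $i$ and the end of lane $i$ to $z_i$.

Each column is directed downward or upward. In this direction, a free *track arc* joins each track exit to the next track entry. From left to right, the array consists of

- $n$ downward *loading* columns,
- $m^2$ *rounds*, each containing one *test* for every edge of $J$, and
- $n$ upward *unloading* columns.

A test for the edge $\{v,w\}$ consists of two downward columns followed by one upward column. Its first column has a narrow cell in lane $v$, and its second column has a narrow cell in lane $w$. All other cells are wide.

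Number all tests $1,\dots,T$ from left to right. For test $j$, add a vertex $\sigma_j$ above the array and a vertex $\rho_j$ below it. Put $\sigma_{T+1}=z_0$. Add free track arcs

- from $\sigma_j$ to the top entries of its two downward columns,
- from the bottom exits of these columns to $\rho_j$,
- from $\rho_j$ to the bottom entry of its upward column, and
- from the top exit of that column to $\sigma_{j+1}$.

Every column of a test now has $m+1$ track arcs. Finally, add the free arc $(a_0,\sigma_1)$.

Properties 1 and 2 follow from the construction. For a topological order, list the columns from left to right and the cells of each column in its direction. Insert $\sigma_j$ before the first column and $\rho_j$ before the third column of test $j$.

**From an independent set to a pair.** Let $I=\{i_1<\dots<i_n\}$ be independent, and note that $i_j\ge j$. Path $j$ of $L^1$ starts in lane $j$. For $j=n,n-1,\dots,1$ in this order, use one loading column to move path $j$ down to lane $i_j$. At that moment, the paths of larger index are below lane $i_j$ and those of smaller index are above lane $j$. Hence the paths remain disjoint. They keep their lanes throughout the tests. For $j=1,\dots,n$ in this order, one unloading column then returns path $j$ to lane $j$.

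Let $L^2$ use the same lane arcs as $L^1$, and the same arcs in the loading and unloading columns. Add $(a_0,\sigma_1)$. In each test, add all track arcs of the upward column and of one downward column whose narrow cell lies in a lane outside $I$. Such a column exists because $I$ is independent.

Every cell is left as often as it is entered, and no narrow cell is entered twice. We can thus join entries to exits disjointly within all cells. As $N$ is acyclic, the result is a set of $n+1$ disjoint paths, and $(L^1,L^2)$ is consistent.

**From a pair to an independent set.** Let $x^1,x^2$ be the arc incidence vectors of a consistent pair, and put $d=x^2-x^1$. The vector $d$ vanishes on lane arcs, satisfies flow conservation at all nonterminal vertices, and equals one on $(a_0,\sigma_1)$.

Summing conservation over a cell shows that $d$ is constant on the track arcs of each test column. Induction over the tests now gives two facts: in every test, the values of the two downward columns sum to one, and the value of the upward column is one.

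An arc with $d=1$ is not used by $L^1$. Hence $L^1$ avoids all upward track arcs of the tests and all vertices $\sigma_j,\rho_j$. Within the rounds, a path of $L^1$ can therefore use a track arc only to move one lane down. This happens at most $n(m-1)<m^2$ times in total. In some round, $L^1$ consequently uses no track arc. Its paths occupy the same set $I$ of $n$ lanes throughout that round.

Suppose that $I$ contains both ends of an edge of $J$, and consider the test for this edge in that round. Here $d=x^2$ on all track arcs, so $L^2$ uses all track arcs of one downward column. The narrow cell of this column lies in a lane of $I$. By consistency, $L^2$ also enters this cell through its lane arc. Both entries lead only to $o$, which contradicts disjointness. Thus $I$ is independent. ∎

To obtain a single path per scenario, we wind the paths around a cylinder.

**Theorem 5.1.** *Feasibility of the RobSP≡ problem is strongly $\mathcal{NP}$-complete on planar digraphs of maximum total degree three, for two scenarios with the same end vertex. On these instances, it is $W[1]$-hard when parameterized by the size $\varphi$ of a given feedback arc set. Under ETH, it cannot be decided in time $g(\varphi)|G|^{o(\varphi)}$ for any computable function $g$.*

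*Proof.* Take $N$ from Lemma 5.1. For $i=2,\dots,n$, add vertices $q_i,r_i$ and a fixed arc $(q_i,r_i)$. Add the free arcs

$$
\begin{aligned}
B^1&=\{(z_{i-1},q_i),\,(r_i,a_i):2\le i\le n\},\\
B^2&=\{(z_{i-2},q_i),\,(r_i,a_{i-1}):2\le i\le n\}\cup\{(z_{n-1},a_n)\}.
\end{aligned}
$$

Call the resulting digraph $G$. The scenarios are $(s^1,t^1)=(a_1,z_n)$ and $(s^2,t^2)=(a_0,z_n)$.

All total degrees are at most three. In a second rectangle, place $z_i$ at $(0,-i)$, $q_i$ at $(1,1-i)$, $r_i$ at $(2,1-i)$, and $a_i$ at $(3,-i)$. Drawn as segments, the new arcs do not cross. Gluing the two rectangles along their terminal sides embeds $G$ in a cylinder, so $G$ is planar.

Let $(L^1,L^2)$ be a consistent pair. By property 2, disjoint paths preserve the order of the terminals, so each of them joins $a_i$ to $z_i$. Join the paths of $L^1$ by $z_{i-1}q_ir_ia_i$ for $2\le i\le n$. Join the paths of $L^2$ by $z_{i-2}q_ir_ia_{i-1}$ for $2\le i\le n$ and by $(z_{n-1},a_n)$. We obtain a simple $(a_1,z_n)$-path and a simple $(a_0,z_n)$-path with the same fixed arcs.

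Conversely, let $(p^1,p^2)$ be feasible, and let $d$ be the incidence vector of $p^2$ minus that of $p^1$. It vanishes on fixed arcs, has net inflow one at $a_1$, and is conserved outside $\{a_0,a_1\}$. The arcs of $B^2$ and $B^1$ alternate along the undirected path

$$z_0\to q_2\leftarrow z_1\to\cdots\to q_n\leftarrow z_{n-1}\to a_n\leftarrow r_n\to\cdots\leftarrow r_2\to a_1.$$

Apart from $z_0$, no vertex of this path is incident with another free arc. Conservation, applied backwards from $a_1$, gives $d=1$ on $B^2$ and $d=-1$ on $B^1$. Thus $p^\lambda$ uses all arcs of $B^\lambda$ and none of the other set. The pieces of $p^1$ in $N$ therefore start at $a_1,\dots,a_n$ and end at $z_1,\dots,z_n$. The pieces of $p^2$ start at $a_0,\dots,a_n$ and end at $z_0,\dots,z_n$. They form a consistent pair.

The instance is thus feasible exactly if $J$ has an independent set of size $n$. That problem is $\mathcal{NP}$-complete [10] and $W[1]$-hard in $n$ [7]. Under ETH, it has no $g(n)m^{o(n)}$-time algorithm [5]. The $n$ arcs $(q_2,r_2),\dots,(q_n,r_n),(z_{n-1},a_n)$ form a feedback arc set of $G$, and all claims follow. ∎

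The reduction in [4] needs only one fixed arc. On planar digraphs, no constant number of fixed arcs suffices unless $\mathcal P=\mathcal{NP}$. Indeed, one can enumerate the selected fixed arcs and, separately for each scenario, their order. It remains to find a constant number of vertex-disjoint paths with prescribed ends in a planar digraph, which takes polynomial time [16].

For every fixed $k\ge 2$, the next theorem matches the lower bound in $\varphi$.

**Theorem 5.2.** *If $G$ has a feedback arc set of size $\varphi$, feasibility of the RobSP≡ problem is decidable in time $|G|^{O(k(\varphi+1))}$.*

*Proof.* Find a minimum feedback arc set $B$ by enumeration. Enumerate, for each scenario, the ordered list of arcs of $B$ on its path. Keep only the choices in which all lists contain the same fixed arcs. Each scenario then needs at most $\varphi+1$ vertex-disjoint segments with prescribed ends in the acyclic digraph $G-B$. Segments may have length zero.

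Place one pebble at the start of each segment. A state records the positions of the remaining pebbles. It is *legal* if pebbles of the same scenario occupy distinct vertices. A move processes the first occupied vertex $v$ in a topological order of $G-B$. It removes the pebbles on $v$ whose segments end there, and advances every other pebble on $v$ along one arc. The move is allowed if each fixed arc is taken in all scenarios or in none.

When $v$ is processed, every pebble that ever visits $v$ is on $v$. Hence the sequences of allowed moves that pass through legal states and remove all pebbles correspond exactly to the required systems of segments. There are at most $(|V|+1)^{k(\varphi+1)}$ states, with at most $|G|^k$ moves each. A reachability search completes the algorithm. ∎

## 6. Robust perfect $b$-matchings under consistent selection constraints

### 6.1. Notations and problem definition

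Let $G=(V,E^{\rm fix}\cup E^{\rm free})$ be a loopless multigraph. As in [4], weights $c$, capacities $u$, and demands $b^\lambda$ are nonnegative integers. A *perfect $b$-matching* is an integer vector $f$ with $0\le f\le u$ whose values on the edges at each vertex $v$ sum to $b(v)$.

**Definition 6.1 (RobPM≡ problem).** *Find perfect $b^\lambda$-matchings $f^\lambda$, $\lambda\in[k]$, that agree on all fixed edges and minimize $\max_\lambda c^Tf^\lambda$.*

### 6.2. Complexity

**Complexity for planar graphs.** We combine Lemma 5.1 with the usual vertex splitting.

**Theorem 6.1.** *Feasibility of the RobPM≡ problem is strongly $\mathcal{NP}$-complete on simple planar bipartite graphs of maximum degree three. This holds for $k=2$, $u\equiv1$, $b^2\equiv1$, and a demand $b^1$ that is zero at two vertices and one elsewhere.*

*Proof.* Take $N$ from Lemma 5.1. Replace each nonterminal vertex $v$ by two vertices $v^-,v^+$ joined by a free edge. Rename $a_i$ as $a_i^+$ and $z_i$ as $z_i^-$. Replace each arc $(v,w)$ by the edge $\{v^+,w^-\}$, which is fixed exactly if the arc is fixed. Let $b^1$ vanish at $a_0^+$ and $z_0^-$.

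The signs define a bipartition, and property 1 bounds the degrees by three. At a vertex of total degree at most three, the incoming arcs are consecutive in the drawing. Splitting therefore preserves planarity.

A perfect $b^\lambda$-matching either contains $\{v^-,v^+\}$ or selects exactly one arc into $v$ and one arc out of $v$. It also selects the arc at each terminal of demand one. Since $N$ is acyclic, these matchings correspond bijectively to the path sets $L^\lambda$ of Definition 5.2. The correspondence preserves consistency, so Lemma 5.1 proves the claim. ∎

**Complexity for prescribed free components.** A *free component* is a component of $(V,E^{\rm free})$ that has at least one edge. Call a connected multigraph *thin* if its underlying simple graph is a tree, or has exactly one cycle and this cycle is odd.

The incidence matrix of a connected graph on $n$ vertices has rank $n-1$ if the graph is bipartite, and rank $n$ otherwise. Its columns are therefore independent exactly if the graph is simple and thin.

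**Theorem 6.2.** *Let $\mathcal H$ be any class of connected loopless multigraphs. Consider the RobPM≡ instances whose free components all belong to $\mathcal H$, with arbitrary fixed edges, demands, and capacities, including capacity zero.*

1. *If all members of $\mathcal H$ are simple and thin, an optimal solution can be found in polynomial time.*
2. *If all members are thin and some member has parallel edges, feasibility is decidable in polynomial time. Approximation within any constant below $\mathrm e/(\mathrm e-1)$ is $\mathcal{NP}$-hard.*
3. *If some member $H$ is not thin, feasibility is strongly $\mathcal{NP}$-complete for $k=2$. If $H$ is bipartite, this holds on bipartite graphs.*

*In parts 1 and 2, $k$ is part of the input.*

*Proof.* Part 1 follows from Lemma 3.1, because minimum weight capacitated perfect $b$-matching is solvable in polynomial time [13].

For feasibility in part 2, merge parallel free edges, add their capacities, and apply part 1. For hardness, represent each part from Theorem 4.2 by a copy of a member with two parallel edges. These two edges and an additional parallel fixed edge receive capacity one and the costs of the three elements. Their two ends receive the demand of the part. All other capacities and demands are zero.

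We prove part 3 in three steps.

**Step 1: a circuit with two modes.** Let $M$ be the incidence matrix of $H$. Keep one edge from each parallel class, and choose a minimal dependent set $C$ among these edges. Let $g$ be an integer vector with support $C$, coprime entries, and $Mg=0$. Every integer kernel vector supported on $C$ is an integer multiple of $g$. Write $g=g^+-g^-$ for the decomposition into positive and negative parts, so that $Mg^+=Mg^-$.

The simple graph formed by $C$ has no vertex of degree one and is not a triangle. It therefore contains two vertex-disjoint edges $e_1,e_2$, and $|C|\ge4$. Partition $C$ into $C_1,C_2$ with $e_i\in C_i$ and $|C_i|\ge2$. Give each edge $e$ of $H$ the capacity $u_e=|g_e|$. Let $\delta$ equal $-g$ on $C_2$ and zero elsewhere.

Call $\gamma\in\mathbb Z^{V(H)}$ *admissible* if there are integer vectors $0\le f^1,f^2\le u$ with

$$Mf^1=Mg^++\gamma,\qquad Mf^2=Mg^++\gamma+M\delta.$$

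For such vectors, $f^2-f^1=\delta+\alpha g$ with $\alpha\in\mathbb Z$. The capacities on $C_1$ give $|\alpha|\le1$, and those on $C_2$ give $|\alpha-1|\le1$. Two modes remain.

- If $\alpha=0$, then $f^1=g^+$ on $C_2$, while $f^1$ is arbitrary within the capacities on $C_1$.
- If $\alpha=1$, then $f^1=g^-$ on $C_1$, while $f^1$ is arbitrary within the capacities on $C_2$.

Let $Y_1$ be the set of integer vectors $y$ supported on $C_1$ with each $y_e$ between $0$ and $-g_e$. Let $Y_2$ be the set of integer vectors $y$ supported on $C_2$ with each $y_e$ between $0$ and $g_e$. Substituting $y=f^1-g^+$ in the first mode and $y=f^1-g^-$ in the second gives

$$\gamma\text{ is admissible}\iff\gamma=My\ \text{ for some }y\in Y_1\cup Y_2.\tag{4}$$

**Step 2: a relation on four vertices.** Let $y_i\in Y_i$ have absolute value one on $e_i$ and vanish elsewhere. Put $\gamma_i=My_i$. The vectors $\gamma_1$ and $\gamma_2$ differ by one at the four ends $v_1,\dots,v_4$ of $e_1,e_2$, and agree elsewhere. For $S\subseteq[4]$, let $\gamma_S$ equal $\gamma_2$ at the vertices $v_i$ with $i\in S$, and $\gamma_1$ at all others. Define

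$$\mathcal R=\{S\subseteq[4]:\gamma_S\text{ is admissible}\}.$$

This family contains $\emptyset$ and $[4]$. All its members have even size, because every vector $My$ with integral $y$ has an even coordinate sum.

We claim that $\mathcal R$ contains no two complementary sets of size two. Otherwise, (4) gives $y,y'\in Y_1\cup Y_2$ with $My,My'\notin\{\gamma_1,\gamma_2\}$ and $My+My'=\gamma_1+\gamma_2$. Then

$$y+y'=y_1+y_2+\beta g$$

for some integer $\beta$. The signs on an edge of $C_1\setminus\{e_1\}$ imply $\beta\le0$. The signs on an edge of $C_2\setminus\{e_2\}$ imply $\beta\ge0$. Hence $y+y'=y_1+y_2$. This vector is nonzero on both $C_1$ and $C_2$, so one summand lies in $Y_1$ and the other in $Y_2$. It follows that $\{y,y'\}=\{y_1,y_2\}$, a contradiction.

The two-element members of $\mathcal R$ thus intersect pairwise. Either they all contain a common element, or they all avoid one. In the second case, exchange $\gamma_1$ and $\gamma_2$, which replaces each member by its complement. After renumbering $v_1,\dots,v_4$, we have

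$$\emptyset,[4]\in\mathcal R,\qquad\text{and every nonempty }S\in\mathcal R\text{ contains }1.\tag{5}$$

Build a gadget from a copy of $H$, all of whose edges are free. Its demands are

$$b^1=Mg^++\max\{\gamma_1,\gamma_2\},\qquad b^2=b^1+M\delta,$$

where the maximum is taken coordinatewise. They are nonnegative because $\gamma_1$ is admissible.

Attach four fixed *output edges* of capacity one. If $\gamma_2(v_i)<\gamma_1(v_i)$, output $i$ starts at $v_i$. Otherwise, it starts at a new vertex of demand one in both scenarios, which is joined to $v_i$ by a fixed edge of capacity one.

Suppose that exactly the outputs in $S$ have value one. The demands left for the edges of $H$ are then $Mg^++\gamma_S$ and $Mg^++\gamma_S+M\delta$. The gadget can thus be completed in both scenarios exactly if $S\in\mathcal R$.

**Step 3: the reduction.** Take an instance of the $\mathcal{NP}$-complete three-dimensional matching problem [10], with ground sets $W_2,W_3,W_4$ of size $q$ each. Create a vertex of demand one for each ground element and a hub of demand $q$, in both scenarios. For each triple $(w_2,w_3,w_4)$, create a gadget. Its first output ends at the hub, and its output $i$ ends at $w_i$ for $i=2,3,4$.

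A perfect three-dimensional matching gives a feasible solution: choose $S=[4]$ for its triples and $S=\emptyset$ for the others. Conversely, in a feasible solution exactly $q$ gadgets use their first output. By (5), the other gadgets use no output. These $q$ triples must cover all $3q$ ground elements, so they form a perfect three-dimensional matching.

Since $H$ is fixed, all numbers are polynomially bounded. If $H$ is bipartite, two-color all gadgets in the same way. Give the hub and each set $W_i$ the color opposite to the start of the corresponding output. This is a bipartition of the whole graph. ∎

Now let $H$ be a cycle of length four. All capacities in the reduction are one. The graph is bipartite, so its incidence matrix is totally unimodular. The free circuits are exactly the disjoint copies of $H$. This proves the hardness statement of Theorem 3.2.

## 7. Conclusion

Two scenarios make consistent paths and matchings hard to find even on planar graphs of maximum degree three, and for matchings two uncertain vertices are enough. Tractability instead comes from restricting the dependencies among the free elements. Assuming $\mathcal P\ne\mathcal{NP}$, we determined the exact circuit size at which totally unimodular equation systems become hard, and the exact free components for which capacitated matchings do. For selection, feasibility is easy, and under the same assumption the approximation threshold with unboundedly many scenarios is $\mathrm e/(\mathrm e-1)$.

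The hardness in Theorem 6.2 uses zero capacities and demands larger than one. A classification by free components for unit capacities and zero-one demands remains open.
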